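# A BILLIARD THRESHOLD FOR THE LOCAL CONVERGENCE OF SEMISMOOTH NEWTON METHODS IN DIRICHLET CONTROL OF THE WAVE EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth Newton method is studied for Dirichlet boundary control of the undamped wave equation with a tracking functional and bilateral control constraints. Full steps are taken, and the complementarity parameter equals the control cost $\alpha$. For boxes and for smooth convex domains with positive curvature, local convergence is shown to be governed by a number $\alpha_*$. It is the supremum, over billiard trajectories, of the largest eigenvalue of a matrix formed from the times and angles of the reflections. For $\alpha>\alpha_*$ the method converges locally, at least linearly, for all data. For every $\alpha<\alpha_*$ there are measurable bounds, which coincide on part of the lateral boundary, such that the method diverges from feasible points arbitrarily close to the solution. For the unit square and final time one, $\alpha_*=\sqrt2$. Local convergence also fails for zero data and the constant bounds $\pm1$ if $3\alpha$ is smaller than both the final time and the longest normal chord of the domain.

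**Key words.** semismooth Newton methods, primal-dual active set strategy, wave equation, Dirichlet control, billiards, essential norm

**AMS subject classifications.** 49M15, 49J20, 35L05, 35A27

## 1. Introduction.

The subject of this paper is the local convergence of the semismooth Newton method for the problem

$$\text{Minimize}\quad \tfrac12\|y-y_d\|_{L^2(Q)}^2+\tfrac\alpha2\|u\|_{L^2(\Sigma)}^2\quad\text{subject to}\quad u_a\le u\le u_b,\tag{1.1}$$

where $y=y(u)$ is the very weak solution of

$$y_{tt}-\Delta y=f\ \text{ in }Q,\qquad y(0)=y_0,\ \ y_t(0)=y_1\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Sigma.\tag{1.2}$$

Here $\alpha,T>0$, $\Gamma=\partial\Omega$, $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\Gamma$. The data are $u_a\le u_b$ in $L^2(\Sigma)$, $y_d\in L^2(Q)$, $f\in L^1(0,T;H^{-1}(\Omega))$, $y_0\in L^2(\Omega)$ and $y_1\in H^{-1}(\Omega)$. Throughout, $\Omega\subset\mathbb R^n$ is of one of two kinds:

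- **(A)** a box $(0,L_1)\times\dots\times(0,L_n)$, $n\ge1$;
- **(B)** a bounded convex domain with $C^\infty$ boundary and positive principal curvatures, $n\ge2$.

Let $S:L^2(\Sigma)\to L^2(Q)$ be the solution operator of (1.2) for vanishing $f,y_0,y_1$, and set

$$K=S^*S,\qquad q(u)=S^*(y_d-y(u))=q(0)-Ku .$$

The optimal control $u^*$ is characterized by $\alpha u^*=\Pi(q(u^*))$, where $\Pi$ is the pointwise projection onto $[\alpha u_a,\alpha u_b]$. The semismooth Newton method for this equation is the primal-dual active set strategy

$$\begin{aligned}u_{k+1}&=u_b&&\text{on }\{q(u_k)>\alpha u_b\},\\ u_{k+1}&=u_a&&\text{on }\{q(u_k)<\alpha u_a\},\\ \alpha u_{k+1}&=q(u_{k+1})&&\text{on the remaining set }\mathcal I_k .\end{aligned}\tag{1.3}$$

Points with $u_a=u_b$ are always treated as active; see Remark 2.8 on this convention.

Kröner, Kunisch and Vexler [15] studied this iteration for distributed control, for Neumann control, and for Dirichlet control with strong damping. In these cases $q$ maps $L^2$ into $L^r$ for some $r>2$, and they obtained local superlinear convergence. For (1.1), (1.2) they showed by an example that this smoothing property fails, and they observed mesh-dependent iteration counts. Their discussion concerns the speed of the method. We ask a prior question: *does (1.3) converge at all when it is started close to $u^*$?*

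The answer is given by the billiard in $\Omega$. Call a unit speed billiard trajectory $\gamma$ *regular* if it meets $\Gamma$ only transversally and at smooth points. Let $t_1<\dots<t_N$ be its reflection times in $(0,T)$, and let $c_j$ be the cosine of the angle between the trajectory and the normal at time $t_j$. We define

$$\Lambda(\gamma)=\lambda_{\max}\Big(\sqrt{c_ic_j}\,\big(T-\max(t_i,t_j)\big)\Big)_{i,j=1}^N,\qquad \alpha_*=\sup_{\gamma\text{ regular}}\Lambda(\gamma),\tag{1.4}$$

with $\Lambda(\gamma)=0$ if $N=0$.

We prove that $\alpha_*$ is the essential norm of $K$ (Theorem 3.3) and that it is the exact threshold for local convergence for all data (Theorem 4.1). If $\alpha>\alpha_*$, the states converge locally with asymptotic contraction factor at most $\alpha_*/\alpha$. If $\alpha<\alpha_*$, there are bounds $\pm b$ for which the method is not locally convergent. The function $b\geq0$ is bounded, depends on $\alpha$, and vanishes on part of $\Sigma$. In a smaller range of $\alpha$, local convergence fails even for zero data and the constraint $|u|\le1$ (Theorem 4.2).

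The superlinear theory of the method under a smoothing assumption is developed in [12, 22]. Sufficient conditions for convergence from arbitrary starting points, which typically require large $\alpha$, are given in [3, 11, 16], and globalizations in [13, 23]. Cycles of active set methods are known in finite dimensions [2, 6], but there they cannot accumulate at the solution. Growth of iteration counts under mesh refinement is studied for other problems in [20]. The description of high-frequency observation operators by quantities along rays comes from controllability theory [1, 5, 7], and we rely on the propagation theorems of [4, 5, 9, 18, 19]. We are not aware of an earlier formula for the essential norm of $K$, or of an earlier proof that (1.3) can fail to converge locally for this problem.

Section 2 contains criteria for convergence and divergence for a general operator $S$. Section 3 establishes the required properties of the wave equation. These are combined in Section 4, and $\alpha_*$ is evaluated for intervals, boxes and balls in Section 5.

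## 2. Semismooth Newton methods without a smoothing property.

In this section $S$ may be any bounded linear operator from $L^2(\Sigma)$ into a Hilbert space. We write $\chi_E$ for the characteristic function of a set $E$ and for multiplication by it, so that

$$\|S\chi_E\|^2=\|\chi_ES^*\|^2=\|\chi_EK\chi_E\|.$$

Since $K\ge0$, the step (1.3) is uniquely solvable. With $q_k=q(u_k)$ it reads

$$\alpha u_{k+1}=\Pi(q_k)+\chi_{\mathcal I_k}(q_{k+1}-q_k).\tag{2.1}$$

In particular, $u^*$ is the only possible limit of the iterates.

**DEFINITION 2.1.** *The concentration constant of $S$ is*

$$\kappa(S)=\lim_{\delta\downarrow0}\ \sup_{|E|\le\delta}\|S\chi_E\|^2 .$$

If $K$ maps $L^2$ boundedly into $L^r$ with $r>2$, then $\kappa(S)=0$ by Hölder's inequality.

**THEOREM 2.2.** *Let $\kappa(S)/\alpha<\vartheta<1$ and $e_k=u_k-u^*$. If $\|e_0\|$ is sufficiently small, then for all $k$*

$$\|Se_{k+1}\|\le\vartheta\|Se_k\|,\qquad \|e_k\|\le C\vartheta^k\|e_0\|.$$

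*Proof.* Subtracting $\alpha u^*=\Pi(q^*)$, where $q^*=q(u^*)$, from (2.1) gives

$$\alpha e_{k+1}+\chi_{\mathcal I_k}Ke_{k+1}=r_k:=\Pi(q_k)-\Pi(q^*)-\chi_{\mathcal I_k}(q_k-q^*).\tag{2.2}$$

The difference quotients of $\Pi$ lie in $[0,1]$, so $|r_k|\le|q_k-q^*|=|Ke_k|$.

Let $d_*\in(0,\infty]$ be the pointwise distance from $q^*$ to $\{\alpha u_a,\alpha u_b\}\setminus\{q^*\}$. Where $0<|Ke_k|<d_*$, the function $\Pi$ is affine between $q^*$ and $q_k$ with slope $\chi_{\mathcal I_k}$. Hence $r_k$ vanishes outside $E_k=\{|Ke_k|\ge d_*\}$. Applying $S$ to (2.2), we find $(\alpha+S\chi_{\mathcal I_k}S^*)Se_{k+1}=S\chi_{E_k}r_k$, and therefore

$$\alpha\|Se_{k+1}\|\le\|S\chi_{E_k}\|\,\|\chi_{E_k}S^*Se_k\|\le\|S\chi_{E_k}\|^2\|Se_k\|.\tag{2.3}$$

From (2.2) and (2.3) we obtain, without any smallness assumption,

$$\|e_{k+1}\|\le C\|Se_k\|.\tag{2.4}$$

For every $\varepsilon>0$ we have $|E_k|\le|\{d_*\le\varepsilon\}|+\varepsilon^{-2}\|S\|^2\|Se_k\|^2$. Thus there is $r>0$ such that $\|Se_k\|\le r$ implies $\|S\chi_{E_k}\|^2\le\vartheta\alpha$. The claim follows by induction from (2.3) and (2.4). □

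Divergence will be shown for the symmetric problem

$$q(u)=-Ku,\qquad u_b=-u_a=b\ge0,\tag{2.5}$$

whose solution is $u^*=0$. We associate with it the continuous, even functional

$$\Psi(u)=-\|Su\|^2+\int_\Sigma\psi_b(Ku),\qquad \psi_b(s)=\max\Big\{-\frac{s^2}\alpha,\ 2b|s|-3\alpha b^2\Big\}.$$

It plays a role similar to that of the functionals which detect oscillations of period two in symmetric threshold networks [10].

**LEMMA 2.3.** *The iterates for (2.5) satisfy $\Psi(u_{k+1})\ge\Psi(u_k)$.*

*Proof.* Write $\mathcal I=\mathcal I_k$, $\mathcal A=\Sigma\setminus\mathcal I$ and $\sigma=\operatorname{sign}Ku_k$. Consider the concave quadratic functional

$$\widetilde\Psi(w)=-\|Sw\|^2-\frac1\alpha\int_{\mathcal I}(Kw)^2+\int_{\mathcal A}\big(2b\sigma Kw-3\alpha b^2\big)\le\Psi(w).$$

The second entry in $\psi_b(s)$ minus the first equals $(|s|+3\alpha b)(|s|-\alpha b)/\alpha$. Consequently $\widetilde\Psi(u_k)=\Psi(u_k)$.

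The gradient of $\widetilde\Psi$ is $2K(\chi_{\mathcal A}\sigma b-w-\alpha^{-1}\chi_{\mathcal I}Kw)$. By (1.3) it vanishes at $w=-u_{k+1}$, which is therefore a maximizer. Hence

$$\Psi(u_{k+1})=\Psi(-u_{k+1})\ge\widetilde\Psi(-u_{k+1})\ge\widetilde\Psi(u_k)=\Psi(u_k).\qquad\square$$

**COROLLARY 2.4.** *For problem (2.5) the following statements hold.*

*(i) If $\Psi(u_0)>0$, the iterates do not converge.*

*(ii) If $b$ and $u_0$ vanish outside a set $X$ with $\|S\chi_X\|^2\le\frac52\alpha$, then $\|u_k\|\le17\|u_0\|$ for all $k$.*

*Proof.* Part (i) follows from Lemma 2.3 and $\Psi(0)=0$.

For (ii), note that $-\chi_Xs^2/\alpha\le\psi_b(s)\le\chi_Xs^2/(3\alpha)$ and $\|\chi_XKu\|^2\le\frac52\alpha\|Su\|^2$. Thus

$$\tfrac16\|Su\|^2\le-\Psi(u)\le\tfrac72\|Su\|^2,$$

and Lemma 2.3 gives $\|Su_k\|^2\le21\|Su_0\|^2$. By (1.3), $\alpha|u_{k+1}|\le\chi_X\max\{|Ku_k|,|Ku_{k+1}|\}$. It follows that $\|u_{k+1}\|^2\le42\,(\frac52)^2\|u_0\|^2\le17^2\|u_0\|^2$. □

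The next lemma turns a lower bound for a quadratic form into a pointwise inequality. Its proof is a minorize–maximize iteration in which monotonicity replaces compactness.

**LEMMA 2.5.** *Let $\alpha'>0$, let $\varrho,\phi^0\in L^2(\Sigma)$ with $\varrho\ge0$, and suppose that*

$$D(\phi^0):=(K\phi^0,\phi^0)-\alpha'\|\phi^0\|^2-2(\varrho,|\phi^0|)>0.$$

*Then there is $\phi\ne0$ with $|\phi|\le|\phi^0|$ such that $\operatorname{sign}(\phi)K\phi\ge\alpha'|\phi|+\varrho$ a.e. on $\{\phi\ne0\}$.*

*Proof.* Let $\sigma=\operatorname{sign}\phi^0$, $K_\sigma=\sigma K\sigma\ge0$, $w_0=|\phi^0|$ and

$$w_{m+1}=\min\{w_m,\ (K_\sigma w_m-\varrho)_+/\alpha'\}.$$

Among all $w$ with $0\le w\le w_m$, the function $w_{m+1}$ maximizes

$$2(K_\sigma w_m-\varrho,w)-\alpha'\|w\|^2-(K_\sigma w_m,w_m).$$

This expression is at most $D(\sigma w)$, with equality for $w=w_m$. Hence $D(\sigma w_m)$ is nondecreasing. The decreasing sequence $w_m$ converges in $L^2$ to some $w$ with $D(\sigma w)>0$ and $\alpha'w\le(K_\sigma w-\varrho)_+$. Take $\phi=\sigma w$. □

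To obtain divergence arbitrarily close to the solution of one fixed problem, we need infinitely many sets that interact weakly. Let $\|\cdot\|_{HS}$ denote the Hilbert–Schmidt norm.

**ASSUMPTION 2.6.** *There is $\beta>\alpha$ such that for every $\eta>0$ there are disjoint measurable sets $E_1,E_2,\ldots\subset\Sigma$ with*

$$\beta<\|S\chi_{E_i}\|^2<2\alpha\quad\text{for all }i,\qquad \sum_{i\ne j}\|\chi_{E_i}K\chi_{E_j}\|_{HS}^2\le\eta^2 .$$

**THEOREM 2.7.** *Under Assumption 2.6 there are a measurable $b$ with $0\le b\le1$ and nonzero functions $\phi_i$ with $|\phi_i|\le\min\{b,1/i\}$ such that the iterates for (2.5) starting from $u_0=\phi_i$ satisfy*

$$u_k=(-1)^k\phi_i\quad\text{on }\{\phi_i\ne0\}\quad\text{for all }k.$$

*Proof.* Fix $\alpha'\in(\alpha,\beta)$ and take the sets $E_i$ for $\eta=\min\{\alpha/2,(\beta-\alpha')/34\}$. With $X=\bigcup_iE_i$ we have

$$\chi_XK\chi_X=\sum_i\chi_{E_i}K\chi_{E_i}+R,\qquad\|R\|_{HS}\le\eta .$$

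In particular $\|S\chi_X\|^2\le\frac52\alpha$. Let $\varrho_0$ be the $L^2$ norm of the kernel of $R$ with respect to its second variable. Then $\|\varrho_0\|\le\eta$, and $|Rw|\le\varrho_0\|w\|$ a.e. for every $w$.

For each $i$ choose a bounded function $\phi^0$ that vanishes outside $E_i$ and satisfies $\|\phi^0\|=1$ and $(K\phi^0,\phi^0)>\beta$. Lemma 2.5 applies with $\varrho=17\varrho_0$. It yields a bounded function $\phi_i\neq0$, vanishing outside $E_i$, with $\|\phi_i\|\le1$ and hence

$$\operatorname{sign}(\phi_i)K\phi_i\ge\alpha'|\phi_i|+17\varrho_0\|\phi_i\|\quad\text{on }\{\phi_i\ne0\}.\tag{2.6}$$

This inequality is homogeneous, so we may rescale to obtain $|\phi_i|\le1/i$. Put $b=\sum_i|\phi_i|$.

Let $u_0=\phi_i$. All iterates vanish where $b=0$, and $\|u_k\|\le17\|\phi_i\|$ by Corollary 2.4(ii). Suppose that $\chi_{E_i}u_k=(-1)^k\phi_i$. On $\{\phi_i\ne0\}$ we then have $Ku_k=(-1)^kK\phi_i+Ru_k$, and (2.6) gives

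$$(-1)^k\operatorname{sign}(\phi_i)Ku_k\ge\alpha'b>\alpha b .$$

Thus (1.3) yields $\chi_{E_i}u_{k+1}=(-1)^{k+1}\phi_i$. □

**REMARK 2.8.** In [15] a point with $u_a=u_b$ is inactive if $q_k=\alpha u_b$ holds there exactly. Theorem 2.2 and its proof remain valid for that rule. The divergence also persists, with bounds in $L^2(\Sigma)$. To see this, let $u_k^i$ be the iterates of Theorem 2.7, and choose $\tau\in\mathbb R$ such that the countably many sets $\{Ku_k^i=\tau\}$ are null. For $z=-\tau(\alpha+K)^{-1}\chi_{\{b=0\}}$ we have $q(z+u)-\alpha z=\tau\chi_{\{b=0\}}-Ku$. With the bounds $z\pm b$ the solution is therefore $z$, and both rules produce the iterates $z+u_k^i$.

## 3. On the state equation at high frequencies.

We return to the wave equation. Let $\Box=\partial_t^2-\Delta$, let $\nu$ be the outer normal, and let $\Phi_j$ be orthonormal Dirichlet eigenfunctions with $-\Delta\Phi_j=\omega_j^2\Phi_j$. A *free wave* is a real solution of $\Box\zeta=0$ in $\mathbb R\times\Omega$ with zero Dirichlet data and finite energy $\mathcal E(\zeta)=\|\zeta_t\|^2+\|\nabla\zeta\|^2$.

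We use the following standard facts [17], [15, Section 3]. The operator $S$ is bounded into $C([0,T];L^2(\Omega))$. Its adjoint is $S^*g=-\partial_\nu p$, where $\Box p=g$, $p|_\Sigma=0$ and $p(T)=p_t(T)=0$. If $p$ has zero Dirichlet data and $t_0$ lies in an interval $J$ of length at most $2T$, then

$$\|\partial_\nu p\|_{L^2(J\times\Gamma)}\le C\big(\|\nabla p(t_0)\|+\|p_t(t_0)\|+\|\Box p\|_{L^1(J;L^2(\Omega))}\big),\tag{3.1}$$

with $C$ depending only on $\Omega$ and $T$.

### 3.1. Trajectories and boundary flux.

A *trajectory* is a unit speed curve $\gamma:\mathbb R\to\overline\Omega$ of the following kind. In case (A) it is the image of a straight line under the map that folds $\mathbb R^n$ onto $\overline\Omega$ by reflections. In case (B) it is a regular billiard trajectory or a geodesic of $\Gamma$.

Under locally uniform convergence the trajectories form a compact metric space $\mathcal B$, in which the regular ones are dense. This is elementary in case (A). In case (B) it expresses the continuity of the generalized bicharacteristic flow [19], [14, Section 24.3].

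We quote two known propagation results. Write $\partial_0=\partial_t$.

**THEOREM 3.1.** *(i) Let $\zeta_k^0,\dots,\zeta_k^M$ be sequences of free waves whose Cauchy data tend weakly to zero in $H_0^1(\Omega)\times L^2(\Omega)$. After passing to a subsequence, there is a finite measure $(\pi_{lm})$ on $\mathcal B$, with values in the symmetric positive semidefinite matrices, that has the following property. For all real $a_0,\dots,a_M$, the waves $\zeta_k=\sum a_l\zeta_k^l$ and the measure $\pi=\sum a_la_m\pi_{lm}$ satisfy*

$$\int_{\mathbb R\times\Omega}\varphi\,\partial_i\zeta_k\,\partial_j\zeta_k\ \to\ \frac12\int_{\mathcal B}\int_{\mathbb R}\varphi(t,\gamma(t))\,w_iw_j\,dt\,d\pi(\gamma),\qquad w=(1,-\dot\gamma(t)),\tag{3.2}$$

*for $0\le i,j\le n$ and $\varphi\in C_c(\mathbb R\times\overline\Omega)$.*

*(ii) Let $u\in L^2(\mathbb R\times\Gamma)$ have compact support. Let $y$ solve $\Box y=0$ with Dirichlet data $u$ and vanish for large negative or for large positive times. If no trajectory with $\gamma(t)=x$ has a graph that meets $\operatorname{supp}u$, then $y$ is $C^\infty$ up to the boundary near $(t,x)$.*

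In case (B), part (i) restates the propagation theorem for the microlocal defect measure of the waves extended by zero [4, 5, 9, 18]. That measure is carried by the characteristic cone, gives no mass to transversal directions over the boundary, and is invariant under the generalized flow. Its image in the variables $(t,\gamma)$ is thus a product $dt\otimes\pi$. The matrix form follows by polarization. Part (ii) is a consequence of the Melrose–Sjöstrand theorem [19], [14, Section 24.5].

In case (A) one passes to the odd periodic extension. Part (i) then follows from the theorem without boundary [8, 21]. Folding back changes the sign of $\partial_i\zeta_k$ across the planes $x_i\in L_i\mathbb Z$. This does not affect (3.2), because the limit of $|\partial_i\zeta_k|^2$ gives no mass to these planes: a line either meets them at isolated times or has zero $i$th velocity component. Part (ii) holds because the fundamental solution of $\Box$ is smooth off the light cone.

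Since $\zeta_k\to0$ in $L^2(Q)$, (3.2) implies for every smooth $a=a(t)$ that

$$\mathcal E(\zeta_k)\to\pi(\mathcal B),\qquad \|\Box(a\zeta_k)\|_{L^2(Q)}^2=\|2a'\partial_t\zeta_k+a''\zeta_k\|_{L^2(Q)}^2\to2\pi(\mathcal B)\int_0^Ta'^2\,dt.\tag{3.3}$$

Let $h$ be a smooth vector field with $h\cdot\nu=1$ on $\Gamma$. We take $h_i=2x_i/L_i-1$ in case (A) and an extension of $\nu$ in case (B). To each trajectory we assign the nonnegative measure

$$m_\gamma=-\tfrac12h(\gamma)\cdot\ddot\gamma\quad\text{on }\mathbb R.$$

A transversal reflection at a smooth point contributes an atom equal to the cosine of its angle, so $m_\gamma=\sum_jc_j\delta_{t_j}$ on $(0,T)$ for regular $\gamma$. At an edge of a box the contributions of the faces add up. For a geodesic of $\Gamma$ in case (B), $m_\gamma$ has no atoms.

For $\varphi\in C_c^\infty(\mathbb R\times\overline\Omega)$, integration by parts gives

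$$\langle m_\gamma,\varphi\rangle:=\int\varphi(t,\gamma(t))\,dm_\gamma(t)=\frac12\int\dot\gamma\cdot\frac d{dt}\big[(\varphi h)(t,\gamma(t))\big]\,dt.\tag{3.4}$$

Hence the mass of $m_\gamma$ on a bounded interval is bounded uniformly in $\gamma$. Moreover, $\langle m_\gamma,\varphi\rangle$ is continuous on $\mathcal B$. Indeed, the velocities of a convergent sequence converge weakly in $L^2_{loc}$, and they converge strongly because all of them, including the limit, have unit length.

The next lemma is a form of the known relation between interior and boundary defect measures [5, 9].

**LEMMA 3.2.** *In the situation of Theorem 3.1(i), for $\varphi\in C_c^\infty(\mathbb R\times\overline\Omega)$,*

$$\int_{\mathbb R\times\Gamma}\varphi\,|\partial_\nu\zeta_k|^2\to2\int_{\mathcal B}\langle m_\gamma,\varphi\rangle\,d\pi(\gamma).$$

*Proof.* Let $H=\varphi h$. Multiplying $\Box\zeta=0$ by $2H\cdot\nabla\zeta$ gives the Rellich identity

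$$\int_{\mathbb R\times\Gamma}\varphi|\partial_\nu\zeta|^2=\int_{\mathbb R\times\Omega}\Big[-2\zeta_tH_t\cdot\nabla\zeta+2\nabla\zeta\cdot(DH)\nabla\zeta+(\operatorname{div}H)(\zeta_t^2-|\nabla\zeta|^2)\Big].$$

By (3.2), the right-hand side for $\zeta=\zeta_k$ tends to $\iint\dot\gamma\cdot(H_t+(DH)\dot\gamma)\,dt\,d\pi$. Now use (3.4). □

### 3.2. The essential norm.

**THEOREM 3.3.** *For domains of type (A) or (B), $\kappa(S)=\|K\|_{\rm ess}=\alpha_*$.*

Unit vectors supported on sets whose measure tends to zero converge weakly to zero. Therefore $\kappa(S)\le\|K\|_{\rm ess}=\|S^*\|_{\rm ess}^2$. The two remaining inequalities, $\alpha_*\le\kappa(S)$ and $\|S^*\|^2_{\rm ess}\le\alpha_*$, follow from the next two lemmas.

Both use that the matrix in (1.4) is the Gram matrix of the functions $\sqrt{c_j}\,\chi_{(t_j,T)}$ in $L^2(0,T)$. This gives

$$\Lambda(\gamma)=\sup\Big\{\sum_{j=1}^Nc_ja(t_j)^2:\ a\in H^1(0,T),\ a(T)=0,\ \int_0^Ta'^2\,dt=1\Big\}.\tag{3.5}$$

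**LEMMA 3.4.** *Let $\gamma$ be regular and let $E\subset\Sigma$ be a neighborhood of its reflection points $(t_j,\gamma(t_j))$, $1\le j\le N$. Then $\|S\chi_E\|^2\ge\Lambda(\gamma)$.*

*Proof.* Choose $t_0$ with $x_0=\gamma(t_0)\in\Omega$, and let $v=\dot\gamma(t_0)$. For $G\in C_c^\infty(\mathbb R^n)$ with $\|G\|_{L^2}=1$ and large $k$, let $\zeta_k$ be the free wave with

$$\zeta_k(t_0,x)=k^{n/4-1}G\big(\sqrt k(x-x_0)\big)\cos(kv\cdot x),\qquad\partial_t\zeta_k(t_0)=-v\cdot\nabla\zeta_k(t_0).$$

These data tend weakly to zero and $\mathcal E(\zeta_k)\to1$. Let $\pi$ be the measure of a subsequence.

By finite speed of propagation, $\pi$-almost every trajectory passes through $x_0$ at time $t_0$. The momentum $-2(\partial_t\zeta_k,v\cdot\nabla\zeta_k)$ is constant for $t$ near $t_0$ and tends to $1$. By (3.2), almost every trajectory therefore has velocity $v$ at $t_0$. Thus $\pi=\delta_\gamma$.

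Let $a$ be smooth and vanish near $T$, with $\int_0^Ta'^2\,dt=1$. For $g_k=\Box(a\zeta_k)$ we have $S^*g_k=-a\,\partial_\nu\zeta_k$, and $\|g_k\|^2\to2$ by (3.3). Apply Lemma 3.2 to $a^2$ times a cutoff function for $E$ that equals one at the reflection points. This gives

$$\liminf_k\|\chi_ES^*g_k\|^2\ge2\sum_jc_ja(t_j)^2.$$

Such functions $a$ are dense in the set in (3.5), and the claim follows. □

**LEMMA 3.5.** *If $g_k\rightharpoonup0$ in $L^2(Q)$ and $\|g_k\|\le1$, then $\limsup_k\|S^*g_k\|^2\le\alpha_*$.*

*Proof.* We may assume that $\|S^*g_k\|$ converges. Extend $g_k$ by zero to all times, and let $p_k$ solve $\Box p_k=g_k$ with zero Dirichlet data and $p_k=0$ for $t\ge T$. Fix $M\in\mathbb N$, and set $\delta=T/M$ and $s_l=l\delta$. For $0\le l\le M$ let $\zeta_k^l$ be the free wave with the same Cauchy data as $p_k$ at time $s_l$. Then $\zeta_k^M=0$. Let $(\pi_{lm})$ be given by Theorem 3.1(i).

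*Step 1: reduction to free waves.* Choose $0\le\varphi_l\in C_c^\infty(s_l-\delta,s_l+\delta)$ with $\sum_l\varphi_l\le1$ and with equality on $[0,T]$. By (3.1),

$$\sum_l\int_{\mathbb R\times\Gamma}\varphi_l|\partial_\nu(p_k-\zeta_k^l)|^2\le C\sum_l\|g_k\|^2_{L^1(s_l-\delta,s_l+\delta;L^2(\Omega))}\le C\delta .$$

The triangle inequality and Lemma 3.2 give

$$\lim_k\|S^*g_k\|\le\Big(2\sum_l\int_{\mathcal B}\langle m_\gamma,\varphi_l\rangle\,d\pi_{ll}\Big)^{1/2}+C\sqrt\delta.\tag{3.6}$$

*Step 2: the increments.* Duhamel's formula yields

$$\mathcal E(\zeta_k^l-\zeta_k^{l+1})=\sum_j\Big|\int_{s_l}^{s_{l+1}}e^{i\omega_jt}(g_k(t),\Phi_j)\,dt\Big|^2.$$

For a real function $g$ on an interval of length $\delta$ and a suitable phase $\theta$,

$$\Big|\int e^{i\omega t}g\,dt\Big|^2=\Big(\int\cos(\omega t-\theta)\,g\,dt\Big)^2\le\Big(\frac\delta2+\frac1{2\omega}\Big)\|g\|^2.$$

The contribution of each fixed $j$ tends to zero as $k\to\infty$, and $\omega_j\to\infty$. Hence

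$$\lim_k\sum_{l<M}\mathcal E(\zeta_k^l-\zeta_k^{l+1})\le\frac\delta2.\tag{3.7}$$

*Step 3: an inequality on each trajectory.* We claim that for all $\gamma\in\mathcal B$ and all real $a_0,\dots,a_M$ with $a_M=0$,

$$\sum_l\langle m_\gamma,\varphi_l\rangle a_l^2\le\frac{\alpha_*+C\sqrt\delta}{\delta}\sum_{l<M}(a_l-a_{l+1})^2.\tag{3.8}$$

By continuity it suffices to consider regular $\gamma$. Let $a$ be the piecewise linear function with $a(s_l)=a_l$, extended by zero beyond $T$. By homogeneity we may assume that $\int_0^Ta'^2\,dt=1$. Then $|a|\le\sqrt T$ and $|a(t)-a(s)|\le|t-s|^{1/2}$, so $a_l^2\le a(t+\delta)^2+C\sqrt\delta$ on $\operatorname{supp}\varphi_l$. By the uniform bound on the mass of $m_\gamma$, the left-hand side of (3.8) is at most

$$\int_{(-\delta,T-\delta)}a(t+\delta)^2\,dm_\gamma(t)+C\sqrt\delta .$$

Formula (3.5) for the delayed trajectory $\gamma(\cdot-\delta)$ bounds the integral by $\alpha_*$. This proves (3.8).

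Finally, (3.8) is an inequality between symmetric matrices that depend continuously on $\gamma$. It may therefore be integrated against the positive semidefinite measure $(\pi_{lm})$. With (3.3) and (3.7) we obtain

$$2\sum_l\int_{\mathcal B}\langle m_\gamma,\varphi_l\rangle\,d\pi_{ll}\le\alpha_*+C\sqrt\delta .$$

Insert this in (3.6) and let $M\to\infty$. □

This completes the proof of Theorem 3.3.

### 3.3. Weakly interacting parts of the boundary.

We call $(t,x),(s,x')\in\Sigma$ *linked* if $t=s$, or if $x$ and $x'$ are joined by a piece of a trajectory of length $|t-s|$ or $2T-t-s$. This relation is symmetric. It is closed because $\mathcal B$ is compact.

**LEMMA 3.6.** *Two points in the smooth part of $\Sigma$ that are not linked have neighborhoods $O,O'$ for which $\chi_OK\chi_{O'}$ is a Hilbert–Schmidt operator.*

*Proof.* Choose small neighborhoods such that no point of $\overline O$ is linked to a point of $\overline{O'}$. After passing to the adjoint if necessary, we may assume that all times in $O$ are later than those in $O'$.

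Let $u\in L^2(O')$ and $u_j(s)=\int_\Gamma u(s)\,\partial_\nu\Phi_j$. Then

$$Su(t)=-\sum_j\frac{\Phi_j}{\omega_j}\int_0^t\sin\omega_j(t-s)\,u_j(s)\,ds .$$

Define

$$z(t)=\sum_j\frac{\Phi_j}{\omega_j^3}\int_0^T\sin\omega_j(t-s)\,u_j(s)\,ds,\qquad t\in\mathbb R.$$

Let $y^+$ and $y^-$ be the solutions with Dirichlet data $u$ that vanish for $t<0$ and for $t>T$, respectively. Then $z_{tt}=y^+-y^-$, and both $z$ and $z_t$ are free waves. For $s<t$,

$$\int_t^T\sin\omega(r-t)\sin\omega(r-s)\,dr=\frac{T-t}2\cos\omega(t-s)+\frac{\sin\omega(t-s)-\sin\omega(2T-t-s)}{4\omega}.$$

Inserting this in $(Su,Su')$ for $u'\in L^2(O)$, we find on $O$

$$Ku(t)=\frac{T-t}2\,\partial_\nu z_t(t)+\frac14\partial_\nu z(t)-\frac14\partial_\nu z(2T-t).\tag{3.9}$$

Let $(t,x)\in\overline O$. By Theorem 3.1(ii), $y^\pm$ are smooth near $(t,x)$ and near $(2T-t,x)$. The same holds for $z$ by elliptic boundary regularity, since $(\partial_t^2+\Delta)z=2(y^+-y^-)$ and $z$ has zero Dirichlet data.

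By (3.9) and the closed graph theorem, $K$ maps $L^2(O')$ boundedly into $C(\overline O)$. For an orthonormal basis $(v_m)$ of $L^2(O')$, the sum $\sum_m|Kv_m|^2$ is then bounded on $O$. Integration over $O$ proves the claim. □

**LEMMA 3.7.** *For $x,x'\in\Gamma$, the lengths of the pieces of trajectories joining $x'$ to $x$ form a null set.*

*Proof.* In case (A) these lengths are distances from $x$ to the countably many mirror images of $x'$.

In case (B), a billiard path with $r\ge1$ intermediate reflections is a critical point of the length of the polygon $x',x_1,\dots,x_r,x$. This length is a $C^\infty$ function on the open subset of $\Gamma^r$ where consecutive points are distinct. By Sard's theorem its critical values form a null set. Geodesics of $\Gamma$ are treated in the same way, using the geodesic distance and consecutive points that are closer than the injectivity radius. Take the union over $r$ and add the single value $|x-x'|$. □

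## 4. The Dirichlet control problem.

We now apply the criteria of Section 2 to (1.1), (1.2). By *zero data* we mean that $y_d$, $f$, $y_0$ and $y_1$ vanish.

### 4.1. The threshold.

**THEOREM 4.1.** *Let $\Omega$ be of type (A) or (B), and let $\alpha_*$ be given by (1.4).*

*(i) Let $\alpha>\alpha_*$ and $\vartheta\in(\alpha_*/\alpha,1)$. For all data there is an $L^2(\Sigma)$-neighborhood of $u^*$ such that for $u_0$ in this neighborhood the iterates (1.3) satisfy*

$$\|y(u_{k+1})-y(u^*)\|_{L^2(Q)}\le\vartheta\,\|y(u_k)-y(u^*)\|_{L^2(Q)},\qquad\|u_k-u^*\|_{L^2(\Sigma)}\le C\vartheta^k\|u_0-u^*\|_{L^2(\Sigma)}.$$

*(ii) Let $0<\alpha<\alpha_*$. Then there is a measurable $b$ with $0\le b\le1$ such that the problem with zero data and bounds $\pm b$ has feasible starting points, arbitrarily close to $u^*=0$ in $L^\infty(\Sigma)$, for which the iterates do not converge in $L^2(\Sigma)$.*

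*Proof.* Part (i) follows from Theorems 2.2 and 3.3. For (ii) we verify Assumption 2.6 and apply Theorem 2.7.

*Step 1: choice of a finite set.* Take a regular trajectory with $\Lambda(\gamma)>\alpha$. Let $P$ be the set of its reflection points in $\Sigma$, and let $P_\theta$ be this set delayed by the time $\theta\ge0$. We regard $S$ as an operator on $L^2((0,\infty)\times\Gamma)$ that ignores the values after $T$, and put

$$B(\theta)=\inf\{\|S\chi_E\|^2:\ E\text{ is a neighborhood of }P_\theta\}.$$

Delaying a control by $\theta\le T$ lowers $\|Su\|^2$ by $\int_{T-\theta}^T\|Su(t)\|^2dt\le C\theta\|u\|^2$. Hence $B$ is Lipschitz continuous. We have $B(0)>\alpha$ by Lemma 3.4, and $B(T)=0$. Consequently there are $\beta>\alpha$ and an open interval $J\subset(0,T)$ with

$$\beta<B(\theta)<2\alpha\quad\text{for }\theta\in J.$$

Shorten $J$ so that no point of $P_\theta$ lies at time $T$, and discard the points that lie beyond $T$. This does not change $B$ on $J$, and now $P_\theta\subset\Sigma$ for $\theta\in J$.

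*Step 2: construction of the sets.* Fix $\eta>0$ and $\theta_1\in J$, and let $O_0=\Sigma$. Suppose that an open set $O_{i-1}\supset P_{\theta_i}$ has been chosen.

By Lemma 3.7, for almost every $\theta\in J$ no point of $P_\theta$ is linked to a point of $P_{\theta_i}$. Choose such a value $\theta_{i+1}$ so close to $\theta_i$ that $P_{\theta_{i+1}}\subset O_{i-1}$. Applying Lemma 3.6 to each pair of points, we obtain disjoint open sets

$$P_{\theta_i}\subset E_i\subset O_{i-1},\qquad P_{\theta_{i+1}}\subset O_i\subset O_{i-1},$$

such that $\chi_{E_i}K\chi_{O_i}$ has a square integrable kernel. After shrinking $E_i$ we have

$$\|\chi_{E_i}K\chi_{O_i}\|_{HS}^2\le2^{-i-1}\eta^2,\qquad\beta<\|S\chi_{E_i}\|^2<2\alpha .$$

Since $E_j\subset O_i$ for $j>i$, the sets $E_i$ are disjoint and

$$\sum_{i\ne j}\|\chi_{E_i}K\chi_{E_j}\|_{HS}^2\le2\sum_i\|\chi_{E_i}K\chi_{O_i}\|_{HS}^2\le\eta^2.\qquad\square$$

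### 4.2. Constant bounds.

The function $b$ above is constructed for the purpose and vanishes outside the sets $E_i$. For smaller $\alpha$, constant bounds suffice and the failure occurs on an open set. Let $\ell$ be the length of the longest chord of $\Omega$ that leaves a smooth boundary point along the inner normal. Thus $\ell=\max_iL_i$ in case (A) and $\ell=\operatorname{diam}\Omega$ in case (B).

**THEOREM 4.2.** *Let $\Omega$ be of type (A) or (B) and let $3\alpha<\min\{T,\ell\}$. Consider zero data and the constraint $|u|\le1$. Then there is an open set in $L^2(\Sigma)$, whose closure contains $u^*=0$, such that (1.3) does not converge for any starting point in this set.*

*Proof.* By Corollary 2.4(i) it suffices to show that $0$ lies in the closure of the open set $\{\Psi>0\}$ for $b=1$. We first construct arbitrarily small $g\in L^2(Q)$ with

$$\int_\Sigma\psi_1(S^*g)>\|g\|^2.\tag{4.1}$$

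*Step 1: a short pulse.* Fix $r$ with $3\alpha<r<\min\{T,\ell\}$. Choose $a\in C_c^\infty(-r,r)$ with $a=1$ near $0$ and $3\alpha\int_0^Ta'^2\,dt<1$. Let $\Gamma_0$ be a small nonempty open smooth piece of $\Gamma$ on which all normal chords are longer than $r$. Let $G\in C_c^\infty(\Gamma_0)$ and $F\in C_c^\infty(0,1)$, and put $I_0=\|G\|_{L^2}^2\|F'\|_{L^2}^2$.

For $x$ near $\Gamma_0$ let $x'$ be the nearest boundary point and $d=|x-x'|$. For small $\varepsilon$ and $0\le t\le\varepsilon$ define

$$\tilde\zeta_\varepsilon(t,x)=\frac\varepsilon2\,G(x')\Big[F\Big(\frac{t+d}\varepsilon\Big)-F\Big(\frac{t-d}\varepsilon\Big)\Big].$$

This function vanishes on $\Gamma$ and for $d\ge\varepsilon$. Since $|\nabla d|=1$, the function $\Box\tilde\zeta_\varepsilon$ is bounded uniformly in $\varepsilon$. Let $\zeta_\varepsilon$ be the free wave with the same Cauchy data at $t=0$. Direct computation and (3.1) give

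$$\mathcal E(\zeta_\varepsilon)=\tfrac12\varepsilon I_0+o(\varepsilon),\qquad\|\partial_\nu\zeta_\varepsilon+G\,F'(\cdot/\varepsilon)\|_{L^2((0,\varepsilon)\times\Gamma)}\le C\varepsilon^{3/2}.\tag{4.2}$$

*Step 2: no further flux before time $r$.* The data of $\varepsilon^{-1/2}\zeta_\varepsilon$ tend weakly to zero. Along a sequence $\varepsilon\to0$ these waves have a measure $\pi$ of mass $I_0/2$.

Let $A(\gamma)=m_\gamma(\{0\})$ if $\gamma(0)\in\operatorname{supp}G$, and let $A(\gamma)=0$ otherwise. Then $A\le1$, with equality only for a normal reflection in $\operatorname{supp}G$ at time $0$. Apply Lemma 3.2 to cutoff functions that decrease to the characteristic function of $\{0\}\times\operatorname{supp}G$. With (4.2) this gives

$$I_0\le2\int_{\mathcal B}A\,d\pi\le2\pi(\mathcal B)=I_0.$$

Thus $\pi$-almost every trajectory has such a normal reflection, and for these trajectories $m_\gamma=\delta_0$ on $[-r,r]$. Lemma 3.2 with $\varphi=a^2$ now shows that $\varepsilon^{-1}\int_{\mathbb R\times\Gamma}a^2|\partial_\nu\zeta_\varepsilon|^2\to I_0$. By (4.2), the time interval $(0,\varepsilon)$ already accounts for this limit.

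For $g_\varepsilon=\Box(a\zeta_\varepsilon)$ we have $S^*g_\varepsilon=-a\,\partial_\nu\zeta_\varepsilon$. Together with (3.3) we conclude that

$$\|S^*g_\varepsilon-G\,F'(\cdot/\varepsilon)\|_{L^2(\Sigma)}^2=o(\varepsilon),\qquad\|g_\varepsilon\|^2=\varepsilon I_0\int_0^Ta'^2\,dt+o(\varepsilon).$$

*Step 3: choice of the profile.* Since $|\psi_1(s)-\psi_1(s')|\le\frac2\alpha(|s|+|s'|)|s-s'|$, it follows that

$$\frac1\varepsilon\Big(\int_\Sigma\psi_1(S^*g_\varepsilon)-\|g_\varepsilon\|^2\Big)\to\int_{(0,1)\times\Gamma}\psi_1(GF')-I_0\int_0^Ta'^2\,dt .$$

Choose $G$ close to $\chi_{\Gamma_0}$ and $F'$ close to $3\alpha\operatorname{sign}(\frac12-t)$ in $L^2$. As $\psi_1(\pm3\alpha)=3\alpha$, the limit is then close to

$$3\alpha|\Gamma_0|\Big(1-3\alpha\int_0^Ta'^2\,dt\Big)>0.$$

This proves (4.1).

Replacing $g$ by its orthogonal projection onto the closure of the range of $S$ preserves (4.1). By approximation there are controls $w$ with $\Psi(w)>0$ and $\|Sw\|$ arbitrarily small. The iterate $w_+$ that follows $w$ satisfies $\Psi(w_+)>0$ by Lemma 2.3, and $\|w_+\|\le C\|Sw\|$ by (2.4). □

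**REMARK 4.3.** Suppose that $K$ is replaced by nonnegative self-adjoint operators $K_m$ on $L^2(\Sigma)$ that converge strongly to $K$. The corresponding functionals $\Psi_m$ converge pointwise to $\Psi$. Hence every starting point with $\Psi(u_0)>0$ also leads to divergence for all large $m$. In the setting of Theorem 4.2 the radii of convergence therefore tend to zero, even if each $K_m$ has the smoothing property.

**REMARK 4.4.** The case $\alpha=\alpha_*$ is not decided here. We also do not know whether strictly separated bounds suffice for divergence in the whole range $\alpha<\alpha_*$. General convex polygons, whose corners diffract, are not covered.

## 5. Examples.

A normal reflection shortly after $t=0$ shows that $\alpha_*\ge T$ for every domain considered. In simple geometries the supremum in (1.4) can be computed.

### 5.1. Example 1: Interval.

For $\Omega=(0,L)$ all $c_j$ equal one and the reflections are a time $L$ apart. The entries of the nonnegative matrix in (1.4) increase as $t_1\downarrow0$. Hence

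$$\alpha_*=\lambda_{\max}\big(T-L\max(i,j)\big)_{0\le i,j<T/L}.$$

This equals $T$ for $T\le L$. For $T=NL$ the matrix becomes $L(\min(i,j))_{i,j=1}^N$ after reordering, which gives

$$\alpha_*=\frac{L}{4\sin^2\big(\pi/(4N+2)\big)}.$$

### 5.2. Example 2: Box.

A trajectory with initial velocity $v$ meets the faces orthogonal to the $i$th axis with cosine $|v_i|$, at intervals of length $L_i/|v_i|$. If $T\le\min_iL_i$, there is at most one such reflection in $(0,T)$ for each $i$. The trace of the matrix in (1.4) is then at most $T\sum_i|v_i|\le\sqrt n\,T$.

Now take trajectories with $|v_i|\to n^{-1/2}$ that make $n$ reflections near a vertex, at times tending to zero. All entries of the matrix tend to $T/\sqrt n$. Therefore

$$\alpha_*=\sqrt n\,T\qquad\text{for }T\le\min_iL_i .$$

The experiments in [15, Section 6.3] use the unit square and $T=1$, for which $\alpha_*=\sqrt2$. Without damping, the iteration counts there grow under refinement for $\alpha=10^{-4}$ and $\alpha=10^{-2}$, but not for $\alpha=1$. All three values are below $\alpha_*$, and the first two also lie in the range $\alpha<\frac13$ of Theorem 4.2. The data of those experiments differ from ours, so our theorems make no assertion about those particular runs.

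### 5.3. Example 3: Ball.

In a ball of radius $R$, a regular trajectory has a constant cosine $c$, and its reflections are a time $d=2Rc$ apart. For $N=1$ we have $\Lambda(\gamma)\le T$. For $N\ge2$ the trace of the matrix is at most

$$\frac1{2R}\Big(NTd-\frac{N(N-1)}2d^2\Big)\le\frac{T^2}{2R}\cdot\frac N{2(N-1)}\le\frac{T^2}{2R}.$$

Hence $\alpha_*=T$ for $T\le2R$, in every dimension.

### 5.4. Example 4: Long time horizons.

For boxes and balls, $m_\gamma((0,t])=\bar m\,t+O(1)$ uniformly in $t$ and in the regular trajectory $\gamma$. Here $\bar m=\sum_iv_i^2/L_i$ for a box and $\bar m=1/(2R)$ for a ball. For $a$ as in (3.5), integration by parts gives

$$\sum_jc_ja(t_j)^2=\bar m\|a\|^2+O(\|a\|\,\|a'\|).$$

The sharp inequality $\|a\|\le\frac{2T}\pi\|a'\|$ then yields

$$\alpha_*=\frac{4T^2}{\pi^2W}+O(T)\qquad\text{as }T\to\infty,$$

where $W=\min_iL_i$ for a box and $W=2R$ for a ball. For these domains, the control cost needed to guarantee local convergence grows quadratically with the time horizon.
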